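# The Optimal Tradeoff Between Improperness and Accuracy in Gaussian Quaternion ICA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quaternion Gaussian sources can be blindly separated when their properness profiles are not rotationally equivalent, but improperness costs entropy. This paper determines how much accuracy a given entropy loss can buy. We consider $T$ i.i.d. observations of a square noiseless mixture of $m$ Gaussian sources, each with improperness degree at most $P$, and write $\Lambda=\min\{P,\ln m\}$. First, we prove that for $T\ge m$ and $\Lambda\ge2$, no choice of profiles and no estimator can achieve a worst-case mean residual mixture below $m(\Lambda-O(\ln\Lambda))/(2T(e^P-1))$. Second, we construct profiles for which the maximum-likelihood estimator attains this bound, up to the $O(\ln\Lambda)$ term, as $T\to\infty$. In the same limit, the optimal error is determined within absolute constants for all $m\ge2$ and $P>0$. Third, we show that a closed-form estimator that knows the profiles attains the leading term whenever $m$, $e^P/m$, and $T/(m+P)$ tend to infinity. In the upper bounds, the residual mixture of each source is capped at one. The optimal error thus decays exponentially in the entropy loss, whereas the Cramér–Rao bound of complex Gaussian ICA has a floor that no improperness can remove.**

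***Index Terms*—Blind source separation, improperness, independent component analysis (ICA), minimax lower bound, properness profile, quaternions, Riesz energy, van Trees inequality.**

## I. Introduction

Quaternion signals appear in image processing, polarized array processing, and space–time coding. Their second-order statistics (SOS) comprise a covariance matrix and three complementary covariance matrices. Vía, Palomar, Vielva, and Santamaría [1] showed that these statistics identify the quaternion ICA model exactly when no two sources have rotationally equivalent *properness profiles*. They also derived the maximum-likelihood (ML) criterion for Gaussian data.

Identifiability says nothing about accuracy, and the simulations in [1] show that some identifiable families of profiles are separated much better than others. This matters because the profiles can often be chosen. In the multiuser Alamouti system of [1, Sec. V-D], each transmitter sets its own profile through its power allocation and precoding. The price is the *improperness degree* [2], which is the entropy lost with respect to a proper Gaussian source of the same power.

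This paper asks how far the accuracy can be improved when both the profiles and the separation method are optimized under a limit on that price.

### A. Main Contributions of the Paper

Let each of $m$ Gaussian sources have improperness degree at most $P$, and let $T$ be the number of noiseless observations. Our main result is that, for large $m$ and $P$, the optimal residual mixture has leading term

$$\frac{m}{2T}\,e^{-P}\min\{P,\ln m\}. \tag{1}$$

Section III proves the lower bound for every $T\ge m$. It covers all profiles and all estimators, including biased estimators that know the profiles. The key step attaches an *axis* in $\mathbb R^3$ to each source. We show that accurate separation forces most sources to be nearly planar, and that two nearly planar sources interfere according to the inverse squared sine of the angle between their axes. The logarithmic factor in (1) comes from the unavoidable crowding of $m$ axes.

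Section IV constructs profiles that attain (1). With these profiles, the blind ML estimator of [1] reaches the bound in the limit $T\to\infty$. If $e^P/m\to\infty$, a closed-form estimator that knows the profiles reaches it as soon as $T/(m+P)\to\infty$. For small $m$ or $P$, we determine the large-$T$ optimum within absolute constants.

Section V illustrates the gain. For the profiles in [1, eq. (78)], the asymptotic error is at least $3m^2/(16T)$. The same peak improperness allows $(1+o(1))(\ln m)/T$.

### B. Relationship With Previous Works

Complex ICA from SOS is solved by the strong uncorrelating transform [3]. Its accuracy and the Cramér–Rao bound were studied in [4], [5]. Pairwise information matrices like the one used below are standard, and also appear in multidimensional ICA [6] and independent vector analysis [7]. Finite-sample lower bounds for real sources with given variance profiles were recently obtained in [8]. These bounds evaluate given source statistics, whereas our problem is to optimize the statistics under an entropy constraint.

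For quaternion signals, later work includes a higher-order method [9] and the quaternion uncorrelating transform, which diagonalizes the covariance and one complementary covariance (see [10]). Our closed-form estimator applies that transform along a different axis for each source. We know of no earlier bound on the accuracy achievable by designing quaternion profiles.

Several ingredients come from elsewhere. Shaping source correlations to help a blind receiver is an established idea [11], and so is the benefit of nearly silent sources [12]. Theorem 1 adapts the van Trees inequality [13], applied along group directions as Wahl did for principal component analysis [14]. Lemma 2 uses the moment inequality of Sidelnikov [15], and the $m^2\ln m$ growth of inverse-square energy on the sphere is classical [16]. The new elements are the reduction of arbitrary profiles to an energy of axes (Lemma 3), the resulting law (1), and the constructions that attain it.

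### C. Notation

We identify $\mathbb H$ with $\mathbb R^4$, with scalar product $\langle a,b\rangle=\Re(ab^*)$, and the pure quaternions with $\mathbb R^3$. We fix a quaternion basis $\{1,\eta,\eta',\eta''\}$ and write $a=a_\parallel+a_\perp$, where $a_\parallel\in\mathrm{span}\{1,\eta\}$ and $a_\perp\in\mathrm{span}\{\eta',\eta''\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_2$. For a singular matrix $\mathbf X\succeq0$, we set $\mathrm{Tr}\,\mathbf X^{-1}=\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $m\ge2$, $P>0$, and

$$\epsilon=e^{-P},\qquad \Lambda=\min\{P,\ln m\}.$$

## II. Preliminaries

### A. Real Description of a Quaternion Source

Let $\mathbf L_a$ and $\mathbf R_b$ be the real $4\times4$ matrices of $x\mapsto ax$ and $x\mapsto xb$. They commute, and

$$\mathbf L_a^{\mathrm T}=\mathbf L_{a^*},\qquad \mathbf R_b^{\mathrm T}=\mathbf R_{b^*},\qquad \mathrm{Tr}(\mathbf L_a\mathbf R_b)=4\Re(a)\Re(b). \tag{2}$$

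We describe a zero-mean, unit-variance source $s$ by the matrix $\boldsymbol\Sigma$ equal to four times its real covariance, so that $\mathrm{Tr}\,\boldsymbol\Sigma=4$. This matrix carries the same information as the properness profile, whose entries are $\psi_\nu=E\,s\nu s^*$ for $\nu=\eta,\eta',\eta''$. Two profiles are rotationally equivalent if and only if $\boldsymbol\Sigma'=\mathbf L_a\boldsymbol\Sigma\mathbf L_a^{\mathrm T}$ for a unit quaternion $a$ [1, Lemma 5]. The improperness degree [1, eq. (23)] is

$$\mathcal P(\boldsymbol\Sigma)=-\tfrac12\ln\det\boldsymbol\Sigma. \tag{3}$$

*Definition 1 (Thickness and Axis):* Let $\mu_1\ge\dots\ge\mu_4$ be the eigenvalues of $\boldsymbol\Sigma$, and choose corresponding orthonormal eigenvectors $v_1,\dots,v_4\in\mathbb H$. The *thickness* of the source is $n=\mu_3+\mu_4$. Its *axis* is the pure unit quaternion $u=v_3^*v_4$.

The orthogonal map $\mathbf R_u$ preserves $\mathrm{span}\{v_3,v_4\}$, and hence also $\mathrm{span}\{v_1,v_2\}$. Since $v_1u$ is orthogonal to $v_1$, we can choose the sign of $v_2$ so that

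$$v_2=v_1u,\qquad v_4=v_3u. \tag{4}$$

*Definition 2 (Axial Source):* The axial source with parameter $p$, a pure quaternion with $|p|<1$, has

$$\boldsymbol\Sigma(p)=\mathbf I-\mathbf L_\eta\mathbf R_p. \tag{5}$$

The matrix $\mathbf L_\eta\mathbf R_p$ is symmetric and traceless, and its square is $|p|^2\mathbf I$. Therefore $\boldsymbol\Sigma(p)$ has the double eigenvalues $1\pm|p|$, and

$$\boldsymbol\Sigma(p)^{-1}=\frac{\mathbf I+\mathbf L_\eta\mathbf R_p}{1-|p|^2},\qquad \mathcal P(\boldsymbol\Sigma(p))=-\ln(1-|p|^2).$$

Its profile is $\psi_\nu=\langle p,\nu\rangle\eta$. In the terminology of [2], the source is $\mathbb C^u$-proper for $u=p/|p|$.

### B. Two Auxiliary Inequalities

*Lemma 1:* For $\mathbf X\succeq0$ and $\kappa>0$,

$$\mathrm{Tr}(\mathbf X+\kappa\mathbf I)^{-1}\ge\frac1{1/\mathrm{Tr}\,\mathbf X^{-1}+\kappa}. \tag{6}$$

*Proof:* The singular case is immediate. Otherwise, let $y_i$ be the eigenvalues of $\mathbf X^{-1}$ and $Y$ their sum. The left side is $\sum_i y_i/(1+\kappa y_i)\ge Y/(1+\kappa Y)$. ■

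*Lemma 2:* For unit vectors $u_1,\dots,u_N\in\mathbb R^3$ and $0<h\le1$,

$$\sum_{k\ne l}\frac1{1-\langle u_k,u_l\rangle^2+h}\ge\frac{N^2}2\ln\frac1h-\frac Nh. \tag{7}$$

*Proof:* Let $u$ be uniform on the sphere, so that $|\langle u,u_k\rangle|$ is uniform on $[0,1]$. The tensors $X=N^{-1}\sum_ku_k^{\otimes2j}$ and $Y=Eu^{\otimes2j}$ satisfy $\langle X,Y\rangle=\|Y\|^2=\int_0^1z^{2j}dz$. Hence

$$N^{-2}\sum_{k,l}\langle u_k,u_l\rangle^{2j}=\|X\|^2\ge\int_0^1z^{2j}dz.$$

The function $1/(1-z^2+h)$ is a power series in $z^2$ with positive coefficients. The sum in (7), with the diagonal included, is therefore at least

$$N^2\int_0^1\frac{dz}{1-z^2+h}\ge N^2\int_0^1\frac{dz}{2(1-z)+h}\ge\frac{N^2}2\ln\frac1h.$$

The diagonal contributes $N/h$. ■

## III. Design Problem and Lower Bounds

### A. Problem Formulation

We observe $\mathbf x[t]=\mathbf A\mathbf s[t]$ for $t=1,\dots,T$, where $\mathbf A\in\mathbb H^{m\times m}$ is invertible and unknown. The vectors $\mathbf s[t]$ are i.i.d., and their entries are independent zero-mean, unit-variance Gaussian sources. We call $(\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_m)$ a *design with budget $P$* if $\mathcal P(\boldsymbol\Sigma_k)\le P$ for every $k$.

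An estimator is any measurable function $\hat{\mathbf W}\in\mathbb H^{m\times m}$ of the observations. It may depend on the design. Denoting its rows by $\hat{\mathbf w}_k$, we measure the residual mixture by

$$\bar M=\min_\pi\frac1m\sum_k\ell_k(\hat{\mathbf w}_{\pi(k)}\mathbf A),\qquad \ell_k(\mathbf e)=\min\Big\{1,\sum_{l\ne k}\frac{|e_l|^2}{|e_k|^2}\Big\}, \tag{8}$$

where $\pi$ ranges over permutations and $\ell_k(\mathbf e)=1$ if $e_k=0$. This is the measure in [1, eqs. (73), (74)] with each term capped at one. Our lower bounds therefore also hold without the cap. The quantity of interest is

$$\mathcal R(m,P,T)=\inf_{\text{designs with budget }P}\ \inf_{\hat{\mathbf W}}\ \sup_{\mathbf A}\ E\bar M. \tag{9}$$

### B. Accuracy of a Fixed Design

For $k\ne l$, define the symmetric matrix $\mathbf F_{k,l}\in\mathbb R^{8\times8}$ by

$$\mathbf v^{\mathrm T}\mathbf F_{k,l}\mathbf v=\big\|\boldsymbol\Sigma_k^{-1/2}(\mathbf L_a\boldsymbol\Sigma_l+\boldsymbol\Sigma_k\mathbf L_b)\boldsymbol\Sigma_l^{-1/2}\big\|^2,\qquad \mathbf v=(a,b)\in\mathbb H^2. \tag{10}$$

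This is the Fisher information for mixing sources $k$ and $l$, and it corresponds to the quadratic part of the local cost in [1, Lemma 6]. Put

$$\gamma_{k,l}=\gamma_{l,k}=\mathrm{Tr}\,\mathbf F_{k,l}^{-1},\qquad \Gamma=\frac1m\sum_{k<l}\gamma_{k,l}. \tag{11}$$

By the *ML estimator* we mean any global minimizer of the cost in [1, eq. (58)]. It does not use knowledge of the design.

*Theorem 1 (Fixed Design):* There is an absolute constant $c_0$ such that, for every design with finite budget, every $T\ge1$, and every estimator,

$$\sup_{\mathbf A}E\bar M\ge\frac1m\sum_{k<l}\frac1{T/\gamma_{k,l}+c_0m}. \tag{12}$$

If $\Gamma<\infty$, the ML estimator satisfies $T\,E\bar M\to\Gamma$ as $T\to\infty$, uniformly in $\mathbf A$.

*Proof:* See Appendix A. ■

### C. Lower Bound for All Designs

The next lemma reduces the nine parameters of an arbitrary profile to its thickness and its axis.

*Lemma 3:* In a design with budget $P$, every thickness satisfies $n_k\ge\epsilon$, and

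$$\gamma_{k,l}\ge\tfrac1{11}\min\{n_k,n_l\}. \tag{13}$$

Moreover, if $n_k,n_l\le B\epsilon$, then

$$\gamma_{k,l}\ge\frac{2\epsilon}{1-\langle u_k,u_l\rangle^2+8B^2\epsilon}. \tag{14}$$

*Proof:* Let $\mu_{k,i}$ and $v_{k,i}$ be the eigenvalues and eigenvectors of $\boldsymbol\Sigma_k$. The trace gives $\mu_{k,1}\mu_{k,2}\le4$, and the budget gives $\det\boldsymbol\Sigma_k\ge\epsilon^2$. Hence $n_k\ge2(\mu_{k,3}\mu_{k,4})^{1/2}\ge\epsilon$.

Let $\mathbf K_{k,l}$ be the matrix of the quadratic form

$$K_{k,l}(a)=\mathrm{Tr}(\boldsymbol\Sigma_k^{-1}\mathbf L_a\boldsymbol\Sigma_l\mathbf L_a^{\mathrm T})=\sum_{i,j=1}^4\frac{\mu_{l,j}}{\mu_{k,i}}\langle v_{k,i},av_{l,j}\rangle^2. \tag{15}$$

Expanding (10) gives

$$\mathbf v^{\mathrm T}\mathbf F_{k,l}\mathbf v=K_{k,l}(a)+K_{l,k}(b^*)+8\langle a,b\rangle. \tag{16}$$

By the Schur complement formula, $\gamma_{k,l}\ge\mathrm{Tr}\,\mathbf K_{k,l}^{-1}+\mathrm{Tr}\,\mathbf K_{l,k}^{-1}$.

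To prove (13), assume by symmetry that $\mu_{l,4}\le\mu_{k,4}$, and take the unit quaternion $a=v_{k,4}v_{l,4}^*$. The terms of (15) with exactly one index equal to 4 vanish. Since $n_k/2\le\mu_{k,3}\le4/3$,

$$K_{k,l}(a)\le1+\frac4{\mu_{k,3}}\le\frac{16}{3\mu_{k,3}}\le\frac{11}{n_k}.$$

Thus $\mathbf K_{k,l}^{-1}$ has an eigenvalue of at least $n_k/11$.

To prove (14), let $\mathbf K_0$ be the part of (15) with $i\in\{3,4\}$ and $j\in\{1,2\}$. Combining $\det\boldsymbol\Sigma_k\ge\epsilon^2$ with $\mu_{k,1}\mu_{k,2}\mu_{k,3}\le4B\epsilon$ and with $\mu_{k,1}\mu_{k,3}\mu_{k,4}\le B^2\epsilon^2$ gives

$$\mu_{k,4}\ge\frac{\epsilon}{4B},\qquad \mu_{k,2}\ge\frac1{B^2}.$$

The terms outside $\mathbf K_0$ sum to at most $(4/\mu_{k,2}+n_l/\mu_{k,4})|a|^2$. Hence $\mathbf K_{k,l}\preceq\mathbf K_0+8B^2\mathbf I$.

Now write $\mathbf K_0=\mathbf V\mathbf D\mathbf V^{\mathrm T}$, where $\mathbf D$ is diagonal with the four entries $\mu_{l,j}/\mu_{k,i}$, and $\mathbf V$ has columns $v_{k,i}v_{l,j}^*$. By (4), these columns are, up to sign, the images of

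$$1,\quad u_ku_l,\quad u_k,\quad u_l$$

under the isometry $x\mapsto v_{k,3}\,x\,v_{l,1}^*$. Put $z=\langle u_k,u_l\rangle$. These four vectors have unit norm, and the first two are orthogonal to the last two. The scalar products within the two pairs are $-z$ and $z$. Every diagonal entry of $(\mathbf V^{\mathrm T}\mathbf V)^{-1}$ therefore equals $1/(1-z^2)$, and

$$\mathrm{Tr}\,\mathbf K_0^{-1}=\frac{n_k}{1-z^2}\Big(\frac1{\mu_{l,1}}+\frac1{\mu_{l,2}}\Big)\ge\frac{\epsilon}{1-z^2}.$$

Here we used $\mu_{l,1}+\mu_{l,2}\le4$, and both sides are infinite if $z^2=1$. Lemma 1 gives $\mathrm{Tr}\,\mathbf K_{k,l}^{-1}\ge\epsilon/(1-z^2+8B^2\epsilon)$. The same bound holds for $\mathbf K_{l,k}$, and adding the two proves (14). ■

*Theorem 2 (Lower Bound):* For all $m\ge2$, $P>0$, and $T\ge m$,

$$\mathcal R(m,P,T)\ge c\,\min\Big\{1,\frac{m(1+\Lambda)}{T(e^P-1)}\Big\}. \tag{17}$$

If also $\Lambda\ge2$, then

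$$\mathcal R(m,P,T)\ge\frac{m\,(\Lambda-C\ln\Lambda)}{2T(e^P-1)}. \tag{18}$$

*Proof:* See Appendix B. ■

## IV. Optimal Profiles and a Closed-Form Estimator

### A. Construction of the Profiles

Axial sources suffice to match Theorem 2, and their pairwise error can be computed exactly.

*Lemma 4:* For axial sources with parameters $p_k,p_l$, put $\alpha_k=1-|p_k|^2$ and $\rho=\langle p_k,p_l\rangle$. Then

$$\gamma_{k,l}=\frac{\alpha_k+\alpha_l}2\sum_\pm\frac{1\pm\rho}{(1\pm\rho)^2-\alpha_k\alpha_l}. \tag{19}$$

*Proof:* We have $\langle\eta,a\eta a^*\rangle=|a_\parallel|^2-|a_\perp|^2$. Together with (2), this gives, for all pure $p,q$,

$$\mathrm{Tr}\big[(\mathbf I+\mathbf L_\eta\mathbf R_p)\mathbf L_a(\mathbf I-\mathbf L_\eta\mathbf R_q)\mathbf L_a^{\mathrm T}\big]=4(1-\langle p,q\rangle)|a_\parallel|^2+4(1+\langle p,q\rangle)|a_\perp|^2. \tag{20}$$

By (16), $\mathbf F_{k,l}$ splits into the four blocks

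$$4\begin{bmatrix}y/\alpha_k&1\\1&y/\alpha_l\end{bmatrix},$$

two with $y=1-\rho$ and two with $y=1+\rho$. The inverse of each block has trace $y(\alpha_k+\alpha_l)/(4(y^2-\alpha_k\alpha_l))$. ■

*Theorem 3 (Construction):* For all $m\ge2$ and $P>0$, there is a design of axial sources with budget $P$ and

$$\Gamma\le\frac{m\,(\Lambda+\ln(\Lambda+2)+11)}{2(e^P-1)}. \tag{21}$$

*Proof:* Fix $0<\xi<1$. We give two constructions.

*Separated axes.* Take $p_k=\lambda u_k$ with $\lambda^2=1-\epsilon$, and put $h=\xi/m$. By (19), $\gamma_{k,l}$ is a function $f$ of $|\langle u_k,u_l\rangle|$, and

$$\int_0^{1-h}f(z)\,dz\le\frac{\epsilon}{\lambda^2}\int_{\epsilon+\lambda^2h}^{1+\lambda^2}\frac{y\,dy}{y^2-\epsilon^2}\le\frac{\ln(2/h)}{e^P-1}.$$

The last step uses $(1+\lambda^2)^2-\epsilon^2=4\lambda^2$ and $(\epsilon+\lambda^2h)^2-\epsilon^2\ge\lambda^2h^2$.

Choose the axes one at a time. The unit vectors $u$ with $|\langle u,u_l\rangle|\le1-h$ for all $l<k$ form a set of probability at least $1-\xi$. Pick $u_k$ in this set so that $\sum_{l<k}\gamma_{k,l}$ does not exceed its average over the set. That average is at most $(k-1)/(1-\xi)$ times the integral above. Summing over $k$ gives

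$$\Gamma\le\frac{m\ln(2m/\xi)}{2(1-\xi)(e^P-1)},\qquad |\langle u_k,u_l\rangle|\le1-\frac\xi m\quad(k\ne l). \tag{22}$$

*Random axes and moduli.* Take $p_k=\lambda_ku_k$ with $\lambda_k^2=(1-\epsilon)(1-\xi\epsilon U_k)$. Here the $u_k$ are uniform on the sphere, the $U_k$ are uniform on $[0,1]$, and all are independent. The budget is respected. Given the moduli, $\rho$ is uniform on $[-\lambda_k\lambda_l,\lambda_k\lambda_l]$. Since $(1\pm\lambda_k\lambda_l)^2-\alpha_k\alpha_l=(\lambda_k\pm\lambda_l)^2$, integrating (19) yields

$$E[\gamma_{k,l}\mid\lambda_k,\lambda_l]=\frac{\alpha_k+\alpha_l}{2\lambda_k\lambda_l}\ln\frac{\lambda_k+\lambda_l}{|\lambda_k-\lambda_l|}.$$

We have $\alpha_k\le(1+\xi)\epsilon$ and $\lambda_k\lambda_l\ge(1-\xi)(1-\epsilon)$. The argument of the logarithm is at most $4/(\xi\epsilon|U_k-U_l|)$. Since $E\ln(1/|U_k-U_l|)=3/2$, some realization satisfies

$$\Gamma\le\frac m{2(e^P-1)}\cdot\frac{1+\xi}{1-\xi}\Big(P+\ln\frac1\xi+3\Big). \tag{23}$$

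The better of (22) and (23) obeys (23) with the term $P$ in the parentheses replaced by $\Lambda$. Take $\xi=1/(\Lambda+2)$. Then $(1+\xi)/(1-\xi)=1+2/(\Lambda+1)$ and $\Lambda+\ln(\Lambda+2)+3\le4(\Lambda+1)$, which gives (21). ■

*Corollary 1 (Optimal Asymptotic Accuracy):* Let $\Gamma^\star(m,P)$ be the infimum of $\Gamma$ over designs with budget $P$. For all $m\ge2$ and $P>0$,

$$c\,\frac{m(1+\Lambda)}{e^P-1}\le\Gamma^\star(m,P)\le C\,\frac{m(1+\Lambda)}{e^P-1}.$$

For $\Lambda\ge2$, with an absolute implied constant,

$$\Gamma^\star(m,P)=\frac{m\,(\Lambda+O(\ln\Lambda))}{2(e^P-1)}.$$

*Proof:* Theorem 1 gives $\Gamma^\star\ge\limsup_{T\to\infty}T\mathcal R$. Apply Theorems 2 and 3. ■

*Remark 1:* The two constructions explain the minimum in (1). If $m$ is much smaller than $e^P$, it is enough to give every source the full budget and spread the axes. If $m$ is much larger than $e^P$, nearby axes are unavoidable, and a small variation of the moduli keeps the factor at $P$ instead of $\ln m$.

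### B. Proposed Algorithm

The ML criterion is nonconvex, and its guarantee in Theorem 1 is for a fixed design as $T\to\infty$. For separated axes and a large enough budget, both limitations can be removed.

Let $p_k=\lambda u_k$. The matrix $\boldsymbol\Pi_k=(\mathbf I+\mathbf L_\eta\mathbf R_{u_k})/2$ is the orthogonal projector onto the plane in which source $k$ is weak. We look for the output that has the smallest fraction of its power in this plane.

> **Algorithm 1** Separation With Known Axes
>
> **Input:** Observations $\mathbf x[1],\dots,\mathbf x[T]$ and axes $u_1,\dots,u_m$.
>
> **Output:** The matrix $\hat{\mathbf W}$ with rows
>
> $$\hat{\mathbf w}_k\in\arg\min_{\mathbf w\ne\mathbf 0}\frac{\sum_t|\boldsymbol\Pi_k(\mathbf w\mathbf x[t])|^2}{\sum_t|\mathbf w\mathbf x[t]|^2},\qquad k=1,\dots,m. \tag{24}$$

Each row is obtained from a real symmetric generalized eigenvalue problem of size $4m$.

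*Lemma 5:* Let $p_k=\lambda u_k$ with $\lambda^2=1-\epsilon$, and let $|\langle u_k,u_l\rangle|\le1-h$ for $k\ne l$, where $18\epsilon\le h\le1$. If $0<\tau\le1/2$ and $T\ge144m/\tau^2$, then Algorithm 1 satisfies, for every $\mathbf A$,

$$E\bar M\le\big(1+C\tau+C\sqrt{\epsilon/h}\big)\frac{\Gamma+\epsilon}T+2e^{-\tau^2T/72}. \tag{25}$$

*Proof:* See Appendix C. ■

*Theorem 4 (Exact Law With Few Observations):* Let $m\to\infty$, and let $P$ and $T$ depend on $m$ so that $e^P/m\to\infty$ and $T/(m+P)\to\infty$. Then

$$\mathcal R(m,P,T)=\Big(\frac12+o(1)\Big)\frac{m\ln m}{T}\,e^{-P}. \tag{26}$$

This value is attained by Algorithm 1 with separated axes.

*Proof:* Eventually $\Lambda=\ln m$, so the lower bound is (18). For the upper bound, use the design (22) with

$$\xi=\max\{1/\ln m,\sqrt{m\epsilon}\},\qquad h=\xi/m.$$

Then $\xi\to0$, $\epsilon/h\le\sqrt{m\epsilon}\to0$, and $\Gamma\le(1/2+o(1))\epsilon m\ln m$. Apply Lemma 5 with $\tau=((m+P)/T)^{1/4}\to0$. The quantity $\tau^2T=\sqrt{T(m+P)}$ grows faster than $m+P+\ln T$. Hence the lemma applies for large $m$, and the last term of (25) is $o(\epsilon/T)$. ■

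## V. Examples

### A. Sources With a Common Axis

Let $p_k=\lambda_k\eta$ with distinct $\lambda_k\in[0,1)$, so that the profiles are $[\lambda_k\eta,0,0]^{\mathrm T}$. Keeping one term of (19),

$$\gamma_{k,l}\ge\frac{(\alpha_k+\alpha_l)(1-\lambda_k\lambda_l)}{2(\lambda_k-\lambda_l)^2}\ge\frac12,$$

because each factor in the numerator is at least $|\lambda_k-\lambda_l|$. Thus $\Gamma\ge(m-1)/4$ for every budget. The exponential gain requires different axes.

The profiles in [1, eq. (78)] have $\lambda_k=(k-1)/m$. At least $m/3$ consecutive pairs have both moduli at most $1/2$, and each such pair has $\gamma_{k,l}\ge9m^2/16$. Hence $\Gamma\ge3m^2/16$. The largest improperness degree in this family is $P=\ln(m^2/(2m-1))$. For that budget, Corollary 1 gives $\Gamma^\star=(1+o(1))\ln m$.

### B. Comparison With Complex ICA

For complex Gaussian sources and a complex mixing matrix, the Fisher information is again (10), now with $a,b\in\mathbb C$ and $2\times2$ matrices $\boldsymbol\Sigma_k$ of trace 2. A unit complex number $a$ can align both eigenvectors of any two sources. If $\mu_{l,2}\le\mu_{k,2}$, this choice gives

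$$K_{k,l}(a)=\frac{\mu_{l,1}}{\mu_{k,1}}+\frac{\mu_{l,2}}{\mu_{k,2}}\le3.$$

Therefore $\gamma_{k,l}\ge1/3$, and the Cramér–Rao bound $\Gamma/T$ is at least $(m-1)/(6T)$ for every finite budget. Quaternion sources escape this floor because left multiplication cannot change an axis.

### C. Realization in Alamouti-Based Systems

Let $s_1,s_2$ be independent proper complex Gaussian symbols with powers $(1+\lambda)/2$ and $(1-\lambda)/2$. For a unit quaternion $q$, the source $(s_1+s_2\eta')q$ is axial with parameter $\lambda q^*\eta q$. In the quaternion model of [1, Sec. V-D], our designs thus need only a power imbalance and a fixed rotation for each user.

For instance, take three users with orthogonal axes and $\lambda^2=1-e^{-P}$. Lemma 4 gives exactly $\Gamma=1/\sinh P$. At $P=3$ this is about $0.1$, whereas three users with a common axis have $\Gamma\ge1/2$ at any budget.

## VI. Conclusion

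We have determined the best accuracy of square, noiseless Gaussian quaternion ICA under a per-source improperness budget. The lower bound holds for all profiles, all estimators, and all $T\ge m$. As $T\to\infty$, axial profiles match it within absolute constants for all $m$ and $P$, and with the exact constant $1/2$ when both are large. When $e^P/m\to\infty$, an eigenvector method attains that constant as soon as $T/(m+P)\to\infty$. For smaller budgets, we have not determined how many observations are needed to reach the asymptotic accuracy. Noisy mixtures and average budgets are not covered.

## Appendix A: Proof of Theorem 1

For the lower bound, we construct a prior on $\mathbf A$, remove the permutation in (8), and apply an information inequality to each pair of sources.

*1) The prior.* Put $\phi=\pi/16$, $d=\sin\phi$, and $\sigma=d/(32\sqrt m)$. Write $\mathbf A=\mathbf I+\mathbf Z$, and let $g$ be the density under which the real components of $\mathbf Z$ are independent $\mathcal N(0,\sigma^2)$ variables.

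A real $m\times m$ standard Gaussian matrix has expected operator norm at most $2\sqrt m$ [17]. Hence $E_g\|\mathbf Z\|_2\le8\sigma\sqrt m=d/4$, and $\|\mathbf Z\|_2\le d/2$ with probability at least $1/2$. Define

$$\chi=\min\{1,\max\{0,\,2-2\|\mathbf Z\|_2/d\}\},\qquad q=\frac{\chi^2g}{\int\chi^2g}.$$

The denominator is at least $1/2$. The density $q$ is Lipschitz and is supported on $\|\mathbf Z\|_2\le d$.

Fix $k<l$. For $\mathbf v=(a,b)$, let $\boldsymbol\Delta$ have entry $a$ at $(k,l)$, entry $b^*$ at $(l,k)$, and zeros elsewhere. Let $D_{\mathbf v}$ denote differentiation along the vector field $\mathbf A\mapsto\mathbf A\boldsymbol\Delta$. This field has zero divergence, because $\boldsymbol\Delta$ has zero diagonal. Almost everywhere, $|D_{\mathbf v}\chi|\le4\|\mathbf v\|/d$ and

$$D_{\mathbf v}\ln g=-\sigma^{-2}\,\Re\big[(\mathbf Z^{\mathrm H}\mathbf A)_{l,k}\,a+(\mathbf Z^{\mathrm H}\mathbf A)_{k,l}\,b^*\big].$$

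Under $g$, the entry $(\mathbf Z^{\mathrm H}\mathbf A)_{l,k}=z_{k,l}^*+\sum_jz_{j,l}^*z_{j,k}$ has second moment $4\sigma^2+16m\sigma^4\le5\sigma^2$. The same holds with $k,l$ exchanged. Thus, for an absolute constant $c_1$,

$$E_q(D_{\mathbf v}\ln q)^2\le2E_g(2D_{\mathbf v}\chi+\chi D_{\mathbf v}\ln g)^2\le c_1m\|\mathbf v\|^2. \tag{27}$$

*2) Removing the permutation.* For a nonzero row $\mathbf w$, let $\theta_k(\mathbf w)$ be its angle with the real subspace of rows supported on coordinate $k$. Then $\ell_k=\min\{1,\tan^2\theta_k\}$, and $\theta_k+\theta_l\ge\pi/2$ for $k\ne l$. On the support of $q$, multiplication by $\mathbf A$ changes each $\theta_k$ by at most $\phi$.

Say that a nonzero row has *type* $k$ if $\theta_k\le2\phi$. A row has at most one type. Let $\mathbf w'_k$ be the first row of $\hat{\mathbf W}$ of type $k$ if there is one, and the $k$th unit row otherwise. The resulting matrix $\mathbf W'$ depends only on the data. We claim that, on the support of $q$,

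$$\sum_k\tan^2\theta_k(\mathbf w'_k\mathbf A)\le m\bar M. \tag{28}$$

Fix an optimal matching of rows to sources in (8). If a row of type $k$ exists, charge the $k$th term on the left to the selected row. This charge is at most $\tan^23\phi<1$. Otherwise, charge the term to the row matched to source $k$. This charge is at most $\tan^2\phi$. Now consider the row $\mathbf w$ matched to a source $k$.

- If $\mathbf w$ has type $k$, its only possible charge equals its loss $\ell_k(\mathbf w\mathbf A)$.
- If $\mathbf w$ has no type, its charge is at most $\tan^2\phi$, and its loss is at least that large.
- If $\mathbf w$ has another type, then $\theta_k(\mathbf w\mathbf A)\ge5\phi$. Its loss is $1>\tan^23\phi+\tan^2\phi$.

No row is charged more than its loss, which proves (28).

*3) The information inequality.* Let $e_{k,l}$ be the entries of $\mathbf W'\mathbf A$, and put $r_{k,l}=e_{k,k}^{-1}e_{k,l}$. The left side of (28) is $\sum_{k\ne l}|r_{k,l}|^2$. For a fixed pair $k<l$, set

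$$\mathbf r=(r_{k,l},r_{l,k}^*)\in\mathbb R^8,\qquad \beta=E\|\mathbf r\|^2,$$

where the expectation is over the prior and the data. For fixed data, $\mathbf r$ is bounded and smooth in $\mathbf A$ on the support of $q$, and

$$D_{\mathbf v}r_{k,l}=a-r_{k,l}b^*r_{k,l},\qquad D_{\mathbf v}r_{l,k}=b^*-r_{l,k}a\,r_{l,k}.$$

Define $\mathbf J$ by $\mathbf J\mathbf v=E\,D_{\mathbf v}\mathbf r$. Then $\|\mathbf J-\mathbf I\|_2\le\beta$, so $\mathbf J^{\mathrm T}\mathbf J\succeq(1-2\beta)\mathbf I$.

Let $p_{\mathbf A}$ be the density of the data, and define the score $\boldsymbol\zeta$ by $\boldsymbol\zeta^{\mathrm T}\mathbf v=D_{\mathbf v}\ln(qp_{\mathbf A})$. In source coordinates, the perturbation $\boldsymbol\Delta$ changes only the $(k,l)$ block of the real covariance and its transpose, to first order. The derivative of that block is $(\mathbf L_a\boldsymbol\Sigma_l+\boldsymbol\Sigma_k\mathbf L_b)/4$. The Gaussian information formula $\frac12\mathrm{Tr}[(\mathbf C^{-1}\dot{\mathbf C})^2]$ therefore gives (10) per observation. The data score has zero mean given $\mathbf A$, so (27) implies

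$$E\boldsymbol\zeta\boldsymbol\zeta^{\mathrm T}\preceq\mathbf Q:=T\mathbf F_{k,l}+c_1m\mathbf I.$$

Integration by parts along the divergence-free field gives $\mathbf J=-E\,\mathbf r\boldsymbol\zeta^{\mathrm T}$. Consequently,

$$0\le E\|\mathbf r+\mathbf J\mathbf Q^{-1}\boldsymbol\zeta\|^2\le\beta-\mathrm{Tr}(\mathbf J\mathbf Q^{-1}\mathbf J^{\mathrm T})\le\beta-(1-2\beta)\,\mathrm{Tr}\,\mathbf Q^{-1}.$$

By Lemma 1,

$$\beta\ge\frac1{1/\mathrm{Tr}\,\mathbf Q^{-1}+2}\ge\frac1{T/\gamma_{k,l}+c_1m+2}.$$

Summing over pairs and using (28) proves (12) with $c_0=c_1+1$.

*4) The ML estimator.* If $\boldsymbol\Sigma_k=\mathbf L_a\boldsymbol\Sigma_l\mathbf L_a^{\mathrm T}$ with $|a|=1$, then $(a,-a)$ lies in the kernel of $\mathbf F_{k,l}$. Hence $\Gamma<\infty$ excludes rotationally equivalent profiles. By [1, Theorem 1], the SOS then determine $\mathbf A$ up to permutation and scaling.

The set of ML solutions is equivariant, so we may take $\mathbf A=\mathbf I$. Let $\mathbf C$ and $\hat{\mathbf C}$ be the true and sample real covariances. The ML fit minimizes the Kullback–Leibler divergence from $\hat{\mathbf C}$ over the model, so it tends to $\mathbf C$ as $\hat{\mathbf C}\to\mathbf C$. With unit-variance sources the fitted parameters stay bounded, because $\hat{\mathbf A}\hat{\mathbf A}^{\mathrm H}$ is the fitted quaternion covariance. Every limit point reproduces $\mathbf C$, and therefore equals the true parameter up to permutation and scaling.

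Thus, for $\hat{\mathbf C}$ near $\mathbf C$, every ML solution can be written with mixing matrix $\mathbf I+\hat{\boldsymbol\Delta}$, where $\hat{\boldsymbol\Delta}$ is small and has zero diagonal, and with unnormalized source covariances near the true ones. In these coordinates the Fisher matrix is block diagonal. It consists of the blocks $\mathbf F_{k,l}$ and positive definite blocks for the source covariances.

The implicit function theorem, applied to the likelihood equations, gives $\hat{\boldsymbol\Delta}=\boldsymbol\Delta_1+O(\|\hat{\mathbf C}-\mathbf C\|^2)$. Here $\boldsymbol\Delta_1$ is the mixing part of the inverse Fisher matrix applied to the average score. It is linear in $\hat{\mathbf C}-\mathbf C$, and $E\|\boldsymbol\Delta_1\|^2=m\Gamma/T$. Therefore

$$\bar M=\|\boldsymbol\Delta_1\|^2/m+O(\|\hat{\mathbf C}-\mathbf C\|^3).$$

Since $\bar M\le1$, this estimate also holds away from $\mathbf C$, with a constant that depends on the design. Taking expectations gives $E\bar M=\Gamma/T+O(T^{-3/2})$. ■

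## Appendix B: Proof of Theorem 2

Fix a design with budget $P$. Since $T\ge m$, Theorem 1 gives

$$\sup_{\mathbf A}E\bar M\ge\frac1{mT}\sum_{k<l}b_{k,l},\qquad b_{k,l}=\frac1{1/\gamma_{k,l}+c_0}. \tag{29}$$

We first prove (18). By enlarging $C$, we may assume that $\Lambda$ exceeds any fixed constant. Note that both $\epsilon$ and $1/m$ are at most $e^{-\Lambda}$. Put

$$B=22\Lambda^2,\qquad h=(8B^2+2c_0)e^{-\Lambda},\qquad \Lambda'=\ln(1/h).$$

Then $1/m\le h<1$ and $\Lambda-C\ln\Lambda\le\Lambda'\le\Lambda$. Call a source *thin* if $n_k\le B\epsilon$ and *thick* otherwise. Let $N$ be the number of thin sources.

For two thin sources, (14) gives $b_{k,l}\ge2\epsilon/(1-\langle u_k,u_l\rangle^2+h)$. By Lemma 2, the thin pairs contribute at least $\epsilon(N^2\Lambda'/2-m^2)$ to the sum in (29).

For two thick sources, (13) gives $\gamma_{k,l}\ge2\Lambda^2\epsilon$. Since $2c_0\Lambda^2\epsilon\le1$ for large $\Lambda$, it follows that $b_{k,l}\ge\Lambda^2\epsilon$. With $N'=\max\{m-N-1,0\}$, the thick pairs contribute at least $\epsilon\Lambda^2N'^2/2$.

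Since $N+N'\ge m-1$, the Cauchy–Schwarz inequality gives

$$\Lambda'N^2+\Lambda^2N'^2\ge\frac{(m-1)^2}{1/\Lambda'+1/\Lambda^2}\ge(m-1)^2(\Lambda'-1)\ge m^2(\Lambda'-3),$$

where the last step uses $\Lambda'\le m$. Hence the right side of (29) is at least $m\epsilon(\Lambda'-5)/(2T)$. Finally, $\epsilon=(1-\epsilon)/(e^P-1)$ and $\epsilon\Lambda\le1$, which proves (18).

We now prove (17). Suppose first that $P\ge1$. Lemma 3 gives $b_{k,l}\ge\epsilon/(11+c_0)$ for every pair, so $\mathcal R\ge cm/(T(e^P-1))$. This proves (17) for bounded $\Lambda$, and (18) covers large $\Lambda$.

Suppose next that $P<1$. All eigenvalues $\mu_{k,i}$ then lie in $[e^{-2}/3,4]$, and Taylor's theorem gives

$$2P\ge\sum_i(\mu_{k,i}-1-\ln\mu_{k,i})\ge\tfrac1{32}\|\boldsymbol\Sigma_k-\mathbf I\|^2.$$

At $(a,b)=(1,-1)$, the form (10) is at most $C\|\boldsymbol\Sigma_l-\boldsymbol\Sigma_k\|^2\le CP$. Therefore $\gamma_{k,l}\ge c/P$, and (12) gives $\mathcal R\ge c\min\{1,m/(TP)\}$. Since $(1+\Lambda)/(e^P-1)\le2/P$, the proof is complete. ■

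## Appendix C: Proof of Lemma 5

By equivariance, take $\mathbf A=\mathbf I$. Let $\Omega$ be the event that $(1-\tau)\mathbf C\preceq\hat{\mathbf C}\preceq(1+\tau)\mathbf C$. The singular values of a $T\times4m$ standard Gaussian matrix lie within $2\sqrt m+y$ of $\sqrt T$ with probability at least $1-2e^{-y^2/2}$ [17]. Taking $y=\tau\sqrt T/6$ gives

$$\Pr(\Omega^c)\le2e^{-\tau^2T/72}. \tag{30}$$

Fix $k$. Let $\hat G$ and $\hat H$ be the numerator and denominator of (24), divided by $T$ and viewed as real quadratic forms. Their expectations are $H(\mathbf w)=\|\mathbf w\|^2$ and, by (20),

$$G(\mathbf w)=\frac12\sum_l\big[(1-\lambda z_l)|w_{l,\parallel}|^2+(1+\lambda z_l)|w_{l,\perp}|^2\big],\qquad z_l=\langle u_k,u_l\rangle.$$

On $\Omega$, each sample form lies between $1-\tau$ and $1+\tau$ times its expectation.

Let $\mathcal W=\{\mathbf w:w_{k,\parallel}=0\}$, and let $\mathbf G,\hat{\mathbf G},\hat{\mathbf H}$ be the matrices of the forms restricted to $\mathcal W$. Then $\mathbf G\succeq(h/2)\mathbf I$, and

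$$S_k:=\mathrm{Tr}\,\mathbf G^{-1}=\frac4{1+\lambda}+\sum_{l\ne k}\frac8{1-\lambda^2z_l^2}.$$

*1) The eigenvector equation.* Work on $\Omega$. Evaluating the ratio (24) at the unit row $\mathbf 1_k$ shows that its minimum $\omega$ satisfies $\omega\le3(1-\lambda)/2\le3\epsilon/2$. On $\mathcal W$, the ratio is at least $h/6>\omega$. Every minimizer therefore has $w_{k,\parallel}\ne0$.

Left multiplication by a nonzero element of $\mathrm{span}\{1,\eta\}$ changes neither the ratio nor the loss. We can thus write the minimizer as $\mathbf 1_k+\mathbf g$ with $\mathbf g\in\mathcal W$, and its loss $\ell_k$ is at most $\|\mathbf g\|^2$.

Let $\mathbf y$ and $\mathbf z$ represent the linear functionals $\hat G(\mathbf 1_k,\cdot)$ and $\hat H(\mathbf 1_k,\cdot)$ on $\mathcal W$, where we use the associated bilinear forms. Stationarity along $\mathcal W$ gives

$$(\hat{\mathbf G}-\omega\hat{\mathbf H})\mathbf g=-\mathbf y+\omega\mathbf z.$$

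We have $\|\hat{\mathbf G}^{-1}\|_2\le4/h$, and hence $\|\omega\hat{\mathbf G}^{-1}\hat{\mathbf H}\|_2\le9\epsilon/h\le1/2$. It follows that

$$\|\mathbf g\|\le(1+18\epsilon/h)\big(\|\hat{\mathbf G}^{-1}\mathbf y\|+\omega\|\hat{\mathbf G}^{-1}\mathbf z\|\big). \tag{31}$$

*2) The main term.* For $\mathbf w\in\mathcal W$, the entry $w_k$ anticommutes with $\eta$, so $\boldsymbol\Pi_k\mathbf L_{w_k}=\mathbf L_{w_k}(\mathbf I-\boldsymbol\Pi_k)$. Thus $\boldsymbol\Pi_k(\mathbf w\mathbf s)$ depends only on the other sources and on $(\mathbf I-\boldsymbol\Pi_k)s_k$. These are independent of $\boldsymbol\Pi_ks_k$, which has covariance $\sigma_0^2\boldsymbol\Pi_k$ with

$$\sigma_0^2=\frac{1-\lambda}4=\frac{\epsilon}{4(1+\lambda)}.$$

Condition on all samples of the other sources and of $(\mathbf I-\boldsymbol\Pi_k)s_k$. Then $\hat{\mathbf G}$ is fixed, and $\mathbf y$ is zero-mean Gaussian with covariance $\sigma_0^2\hat{\mathbf G}/T$. The event $\{\hat{\mathbf G}\succeq(1-\tau)\mathbf G\}$ contains $\Omega$ and is determined by the conditioning. Hence

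$$E\big[\|\hat{\mathbf G}^{-1}\mathbf y\|^2\,1_\Omega\big]\le\frac{\sigma_0^2S_k}{(1-\tau)T}. \tag{32}$$

*3) The remainder.* For $\mathbf w\in\mathcal W$, the variable $\langle s_k,\mathbf w\mathbf s\rangle$ has mean $\Re(w_k)=0$. By the Cauchy–Schwarz inequality and the Gaussian fourth-moment bound, its variance is at most $3\|\mathbf w\|^2$. Thus $E\,\mathbf z\mathbf z^{\mathrm T}\preceq(3/T)\mathbf I$. On $\Omega$, we have $\|\hat{\mathbf G}^{-1}\mathbf z\|^2\le(8/h)\,\mathbf z^{\mathrm T}\mathbf G^{-1}\mathbf z$. Since $\sigma_0^2\ge\epsilon/8$,

$$E\big[\omega^2\|\hat{\mathbf G}^{-1}\mathbf z\|^2\,1_\Omega\big]\le\frac{54\epsilon^2S_k}{hT}\le C\,\frac\epsilon h\cdot\frac{\sigma_0^2S_k}T. \tag{33}$$

Combining (31)–(33) by Minkowski's inequality gives

$$E\big[\|\mathbf g\|^21_\Omega\big]\le\big(1+C\tau+C\sqrt{\epsilon/h}\big)\frac{\sigma_0^2S_k}T.$$

*4) Comparison with $\Gamma$.* Equation (19) implies $\gamma_{k,l}/2\ge\epsilon/(1-\lambda^4z_l^2)$. For $l\ne k$ we have $1-\lambda^2z_l^2\ge h$, and so $1-\lambda^4z_l^2\le(1+\epsilon/h)(1-\lambda^2z_l^2)$. Together with $2/(1+\lambda)\le1+\epsilon$, this yields

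$$\sigma_0^2S_k\le(1+C\epsilon/h)\Big(\epsilon+\frac12\sum_{l\ne k}\gamma_{k,l}\Big).$$

Averaging over $k$, and using (30) with $\bar M\le1$ outside $\Omega$, proves (25). ■
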